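# Faster than Mean Group: Unproxied Factors and Optimal Rates in Common Correlated Effects Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis (2022) allows covariates to load on factors that cross-sectional averages do not proxy. These factors add a term to the influence function of his $\sqrt N$-consistent mean-group estimator. We determine how far this result can be improved when $N$ and $T$ are of the same order, regressors are strictly exogenous, slopes are bounded and heterogeneous, and the outcome loads on every proxied factor. The rank condition turns the unproxied loadings into control variates. A new estimator of the population average slope has error of order $\sqrt{\kappa/N}$, where $\kappa$ is the value of a population ridge regression, for any number and strength of unproxied factors. In the Gaussian factor model we prove a matching lower bound around every data generating process that satisfies the rank condition. Every exponent between $N^{1/2}$ and $(NT)^{1/2}$ occurs as an optimal rate, so a feasible estimator can converge faster than the sample average of the true slopes. We also give uniformly valid confidence intervals, the efficiency bound for finitely many strong unproxied factors, and the cost of small violations of the rank condition.

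## 1. Introduction

In panels with heterogeneous slopes $\beta_i$, the usual benchmark for estimating $\beta_0=\mathrm E[\beta_i]$ is the infeasible average $N^{-1}\sum_i\beta_i$. The Common Correlated Effects (CCE) mean-group estimator of Pesaran (2006) and the instrumental variable estimator of Norkutė et al. (2021) reproduce it to first order. Juodis (2022) adds *unproxied* factors to the covariates, whose loadings $C_{i,\perp}$ have mean zero. His regularized mean-group estimator (rCCE-MG) equals the benchmark plus a linear function of $N^{-1}\sum_iC_{i,\perp}$. One might expect that removing this term is the best possible improvement.

This expectation is wrong. Consider
$$y_{i,t}=x_{i,t}\beta_i+\lambda_if_t+\varepsilon_{i,t},\qquad x_{i,t}=f_t+\gamma_ig_t+u_{i,t},\qquad \mathrm E[\gamma_i]=0 .$$
The cross-sectional average of the regressor is $f_t+\bar\gamma g_t+\bar u_t$. The outcome equation measures $f_t$ without the term $\bar\gamma g_t$, so comparing the two reveals $\bar\gamma$. Since $\mathrm E[\gamma_i]=0$, this tells us how unrepresentative the sampled units are. If $\beta_i$ and $\gamma_i$ have correlation $\varrho$, the asymptotic variance can be reduced to $(1-\varrho^2)\operatorname{Var}(\beta_i)$. If covariates are non-linear in unit heterogeneity, there are many unproxied factors, and their loadings may explain all the variation in $\beta_i$. The rate itself then improves.

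We prove three results for $N\asymp T$, under the assumptions of Section 2.

1. Theorem 1 is a finite-sample lower bound of order $\sqrt{\kappa/N}$ in the Gaussian factor model. It covers all estimators and confidence intervals, even if the factors are known.
2. Theorem 2 attains this order without normality, and without estimating the unproxied factors or their number.
3. Theorem 3 gives the exact efficiency bound for a fixed number of strong unproxied factors, and shows that it is attained.

For example, when the regressor is a noisy indicator of staggered adoption, the optimal rate can be $N^{1/2}T^{1/4}$.

Known moments have long been used to improve the estimation of a mean; see Deville and Särndal (1992) and Brown and Newey (1998). Oates et al. (2017) and Portier and Segers (2019) obtain rates faster than $\sqrt N$ in Monte Carlo integration from many control variates. There the controls and the integrand are observed, and Portier and Segers use $o(\sqrt N)$ controls. Here the number of controls is of order $N$, the slopes are latent, and the controls have mean zero only after an unknown factor space is removed. Chamberlain (1992) derives efficiency bounds for random coefficient panels with an unrestricted covariate distribution, whereas our gain comes from a restriction on that distribution. Juodis and Weidner (2026) allow non-linear factor structures and prove consistency for a variance-weighted slope. To our knowledge, neither the faster rates nor the bounds below have been obtained for the average slope in the CCE model.

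## 2. The Setup

### 2.1. The Model

For $i=1,\dots,N$ we observe a $[T\times1]$ outcome $y_i$, $[T\times K]$ regressors $X_i$, and $[T\times K_z]$ proxy variables $Z_i$, where
$$y_i=X_i\beta_i+F\lambda_i+\varepsilon_i. \tag{1}$$
We condition on all common shocks, so $F$ is a non-random $[T\times R]$ matrix, normalized by $F'F=TI_R$. The integers $K$, $K_z$ and $R\ge1$ are fixed. Juodis (2022) specifies
$$Z_i=FC_i+F_\perp C_{i,\perp}+U_i, \tag{2}$$
where $F_\perp$ is $[T\times R_\perp]$. His rank condition is $\operatorname{rk}\mathrm E[C_i]=R$ together with $\mathrm E[C_{i,\perp}]=0$. We impose Eq. (2) only where stated.

Let $b_i$ be the first element of $\beta_i$. The target is $b_0=\mathrm E[b_i]$. Write $\langle A,B\rangle=\operatorname{tr}(A'B)$, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $M_A$ for the orthogonal projection off the columns of $A$. Set
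$$M=M_F,\qquad W_i=MZ_i,\qquad \nu=N\|\mathrm E[W_i]\|^2 .$$
The rank condition implies $\nu=0$, and positive values of $\nu$ measure its violation. For $1\le\tau\le T$ define
$$\kappa_\tau=\min_{\Theta\in\mathbb R^{T\times K_z}}\Big\{\operatorname{Var}\big(b_i-\langle\Theta,W_i\rangle\big)+\tau\|\Theta\|^2\Big\}. \tag{3}$$
Denote the minimizer by $\Theta_\tau$, and put $\psi_i=b_i-b_0-\langle\Theta_\tau,W_i-\mathrm E[W_i]\rangle$. The quantity $\kappa$ in the introduction is $\kappa_1$.

### 2.2. Assumptions

The data generating process (DGP) may change with $(N,T)$, but the constant $\Delta\ge1$ does not.

**Assumption 1 (Sampling).** *$(h_i,X_i,Z_i,\varepsilon_i)$ is iid over $i$, where $h_i$ is a latent vector containing $\beta_i$ and $\lambda_i$. Moreover, $1/\Delta\le N/T\le\Delta$.*

**Assumption 2 (Errors).** *$\mathrm E[\varepsilon_i|X_i,h_i]=0$, and $\mathrm E[(a'\varepsilon_i)^4|X_i,h_i]\le\Delta\|a\|^4$ for all $a\in\mathbb R^T$.*

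**Assumption 3 (Unit Heterogeneity).** *$\|\beta_i\|\le\Delta$, $\|\lambda_i\|\le\Delta$, and $\operatorname{Var}(b_i)\ge1/\Delta$.*

**Assumption 4 (Regressors).** *(a) With probability at least $1-\Delta/T^2$, both $\|X_i\|^2\le\Delta T$ and $X_i'MX_i\succeq(T/\Delta)I_K$. (b) $\mathrm E\|M_{(X_i,F)}A\lambda_i\|^2\ge\|A\|^2/\Delta$ for every $[T\times R]$ matrix $A$ with $F'A=0$.*

**Assumption 5 (Proxies).** *(a) $\mathrm E\|Z_i\|^4\le\Delta T^2$ and $\Pr(\|Z_i\|^2>\Delta T)\le\Delta/T^2$. (b) The $R$-th singular value of $C=T^{-1}F'\mathrm E[Z_i]$ is at least $1/\Delta$.*

These conditions allow heteroscedastic and serially correlated errors, and covariates that are non-linear in $h_i$. Assumption 4(b) says that the outcome equation is informative about all of $F$.

For the lower bound we use a submodel of the form (1)–(2).

**Definition (Gaussian Factor Model).** *$\mathcal G(\Delta,\tau)$ consists of the DGPs (1)–(2), with any $R_\perp$ and with $F'F_\perp=0$, such that:*

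- *$X_i$ consists of the first $K$ columns of $Z_i$, and $h_i=(\beta_i,\lambda_i,C_i,C_{i,\perp})$;*
- *the elements of $(\varepsilon_i,U_i)$ are iid $N(0,1)$ and independent of $h_i$;*
- *Assumptions 1, 3 and 5(b) hold, and $1+\nu\le\tau$;*
- *$\|C_i\|\le\Delta$, $\|F_\perp C_{i,\perp}\|\le\Delta\sqrt T$, and $\mathrm E[\lambda_i\lambda_i']\succeq I_R/\Delta$.*

The exact rank condition corresponds to $\tau=1$. By Lemma 1 below, for large $T$ these DGPs satisfy Assumptions 1–5 with a larger constant.

## 3. The Calibrated Mean-Group Estimator

Take $R$ as known (see Note 3) and, for simplicity, $N=3n$. Split the units into groups $I_1,I_2,I_3$ of size $n$, and choose $\tau\in[1,T]$.

**Step 1.** Let $\widetilde F$ be $\sqrt T$ times the $R$ leading left singular vectors of $n^{-1}\sum_{i\in I_1}Z_i$. Put $\widetilde M=M_{\widetilde F}$.

**Step 2.** For $i\in I_2\cup I_3$, regress $y_i$ on $G_i=(X_i,\widetilde F)$. Let $a_i'$ be the first row, and $B_i$ the last $R$ rows, of the Moore–Penrose inverse $G_i^+$. Put $\widetilde b_i=a_i'y_i$, $\widetilde\ell_i=B_iy_i$ and $M_i=M_{G_i}$.

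**Step 3.** Let $(\widehat\mu,\widehat\Theta)$ minimize
$$\frac1n\sum_{i\in I_2}\big(\widetilde b_i-\mu-\langle\Theta,\widetilde MZ_i\rangle\big)^2+\tau\|\Theta\|^2 .$$

**Step 4.** Let $\widehat D$ minimize $\sum_{i\in I_3}\|M_i(y_i-A\widetilde\ell_i)\|^2$ over $[T\times R]$ matrices $A$ with $\widetilde F'A=0$.

**Step 5.** For $i\in I_3$ compute
$$\widehat W_i=(\widetilde M-T^{-1}\widehat D\widetilde F')Z_i,\qquad \widehat g_i=a_i'(y_i-\widehat D\widetilde\ell_i)-\langle\widehat\Theta,\widehat W_i\rangle .$$
Record two numbers: the sample mean of the $\widehat g_i$, and their sample variance plus $\tau\|\widehat\Theta\|^2$.

Run these steps for the three cyclic orderings of the groups. The average of the first recorded numbers is the estimator $\widehat b_\tau$. The average of the second is $\widehat\kappa_\tau$.

Steps 1–2 give the unit-specific rCCE estimates of Juodis (2022), without his normalization. Step 4 is a Gauss–Newton step for the least squares criterion of Bai (2009) and Song (2013). It is essential because $\widetilde F$ itself absorbs sampling error of the size we want to measure. The rotation of the groups is cross-fitting, as in Chernozhukov et al. (2018).

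## 4. Theoretical Results

### 4.1. The Lower Bound

**Theorem 1.** *Let $P\in\mathcal G(\Delta,1)$, $1\le\tau\le T$ and $0<\eta\le1/(10\Delta^3)$. Put $d=\eta\sqrt{\kappa_\tau(P)/N}$. There is $P'\in\mathcal G(2\Delta,\tau)$, with the same $F$ and $F_\perp$, such that*
$$b_0(P')-b_0(P)=d,\qquad \tfrac12\le\kappa_\tau(P')/\kappa_\tau(P)\le\tfrac32,$$
*and the two laws of the sample are within $\eta$ in total variation. Consequently:*

*(i) Every estimator $\check b$ satisfies $\max_{Q\in\{P,P'\}}Q\big(|\check b-b_0(Q)|\ge d/2\big)\ge(1-\eta)/2$.*

*(ii) Every interval with coverage at least $1-\alpha$ on $\mathcal G(2\Delta,\tau)$ has length at least $d$ with $P$-probability at least $1-2\alpha-\eta$.*

The bound holds around each $P$, rather than only at a least favourable one. For $\tau=1$, both DGPs satisfy the exact rank condition.

### 4.2. Attaining the Bound

**Theorem 2.** *Under Assumptions 1–5, with $1+\nu\le\tau\le T$ and $N,T\to\infty$:*

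*(i)*
$$\sqrt{\frac N{\kappa_\tau}}\,(\widehat b_\tau-b_0)=\frac1{\sqrt{N\kappa_\tau}}\sum_{i=1}^N\psi_i+\mathcal O_P\Big(\tau^{-1/4}+\sqrt{\nu/\tau}\Big)=\mathcal O_P(1). \tag{4}$$

*(ii) If also $(1+\nu)/\tau\to0$, then $\widehat\kappa_\tau/\kappa_\tau\xrightarrow{p}1$. The interval $\widehat b_\tau\pm z_{1-\alpha/2}\sqrt{\widehat\kappa_\tau/N}$, with $z_{1-\alpha/2}$ the standard normal quantile, has asymptotic coverage at least $1-\alpha$.*

The theorem holds along arbitrary sequences of DGPs, and hence uniformly. Together, Theorems 1–2 show that $\sqrt{N/\kappa_\tau}$ is the local minimax rate in $\mathcal G(2\Delta,\tau)$ around every $P\in\mathcal G(\Delta,1)$. Under the exact rank condition, the single estimator $\widehat b_1$ attains all the rates $\sqrt{N/\kappa_1}$.

The confidence interval needs $\tau\to\infty$. When $\nu=0$ this divergence may be arbitrarily slow. Since $\kappa_\tau\le\tau\kappa_1$, it costs at most a factor $\sqrt\tau$ in length.

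### 4.3. A Fixed Number of Unproxied Factors

**Assumption 6 (Strong Unproxied Factors).** *Eq. (2) holds with $R_\perp$ fixed, and: (a) $C_i$ and $C_{i,\perp}$ are part of $h_i$, with norms at most $\Delta$; (b) the law of $(b_i,C_{i,\perp})$ does not depend on $(N,T)$, and $\mathrm E[C_{i,\perp}]=0$; (c) $F_\perp'MF_\perp\succeq(T/\Delta)I$; (d) $\mathrm E[U_i|h_i]=0$, and $\mathrm E\langle A,U_i\rangle^2\le\Delta\|A\|^2$ for all $A$.*

Let $\psi_i^*=b_i-b_0-\langle\Gamma,C_{i,\perp}\rangle$ be the residual from the population linear projection of $b_i$ on a constant and $C_{i,\perp}$. Put $V^*=\operatorname{Var}(\psi_i^*)$. For $u\in\mathbb R$, let $P_u$ be the DGP that reweights the law of $h_i$ by $1+u\psi_i^*/\sqrt N$ and leaves all laws conditional on $h_i$ unchanged.

**Theorem 3.** *Suppose Assumptions 1–6 hold.*

*(i) If $V^*=0$, then $\widehat b_1-b_0=\mathcal O_P((NT)^{-1/2})$.*

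*(ii) If $V^*>0$, $\tau\to\infty$ and $\tau/T\to0$, then $\sqrt N(\widehat b_\tau-b_0)\xrightarrow{d}N(0,V^*)$ and $\widehat\kappa_\tau\xrightarrow{p}V^*$.*

*(iii) Let $V^*>0$. For each $u$ and large $N$, $P_u$ satisfies $\mathrm E[C_{i,\perp}]=0$ and Assumptions 1–5 with a larger constant. For every estimator $\check b$ and every symmetric loss $\mathcal L\ge0$ that is non-decreasing on $[0,\infty)$,*
$$\sup_{\mathcal U\text{ finite}}\ \liminf_{N\to\infty}\ \max_{u\in\mathcal U}\ \mathrm E_{P_u}\mathcal L\big(\sqrt N(\check b-b_0(P_u))\big)\ \ge\ \int\mathcal L\,dN(0,V^*).$$
*The estimator in (ii) attains equality for bounded continuous $\mathcal L$.*

By Eqs. (S.33) and (S.188) in the supplement to Juodis (2022), rCCE-MG has an influence function of the form $b_i-b_0+\langle\Gamma_r,C_{i,\perp}\rangle$. Its asymptotic variance is therefore
$$V^*+\operatorname{Var}\langle\Gamma+\Gamma_r,C_{i,\perp}\rangle .$$
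Thus rCCE-MG is a control variate estimator whose coefficient is set by the factor estimation error. It is efficient only if that coefficient happens to be the optimal one.

## 5. Further Discussions

### 5.1. Examples

**Proposition 1.** *Let $K=K_z=R=1$, $\lambda_i=1$ and $N\asymp T$, with independent standard normal errors. Both designs below belong to $\mathcal G(\Delta,1)$ for some $\Delta$.*

*(a) (Staggered adoption.) Let $s_i$ be uniform on $[0,1]$, $x_{i,t}=1\{s_i\le t/T\}+u_{i,t}$ and $\beta_i=s_i$. Let $f_t$ be proportional to the population adoption share $t/T$. Then $\kappa_1\asymp T^{-1/2}$.*

*(b) (Decaying strengths.) Let $C_i=1$, $F'F_\perp=0$ and $F_\perp'F_\perp=TI_{T-1}$. Take iid symmetric signs $\zeta_{i,k}$ and $1/2<p_1<p_2$. Let $C_{i,\perp}$ have elements $k^{-p_2}\zeta_{i,k}$, and let $\beta_i=\sum_{k\ge1}k^{-p_1-1/2}\zeta_{i,k}$. Then $\kappa_1\asymp T^{-p_1/p_2}$.*

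The optimal rates are $N^{1/2}T^{1/4}$ and $N^{1/2}T^{p_1/(2p_2)}$, respectively. Optimality is relative to the Gaussian factor model, so it refers to a researcher who does not know these functional forms. Design (b) gives every exponent strictly between $N^{1/2}$ and $(NT)^{1/2}$. The endpoints arise under Assumption 6, with $V^*>0$ and $V^*=0$.

### 5.2. Technical Notes

*Note 1* (**Source of the Gain**). The gain requires slopes to be correlated with $W_i$. If $b_i$ is independent of $Z_i$, then $\kappa_\tau=\operatorname{Var}(b_i)$. The restriction $\nu=0$ holds by construction when the outcome responds to the population means of the proxy variables, so that $F$ spans the columns of $\mathrm E[Z_i]$. Design (a) is of this kind.

*Note 2* (**Small Mean Loadings**). Suppose a strong factor that is absent from Eq. (1) may have a mean loading as large as $\gamma_\perp\le N^{-1/2}$. This corresponds to $\tau\asymp1+NT\gamma_\perp^2$. By Theorem 1 and Eq. (5) below, the error is then at least of order $(NT)^{-1/2}+\gamma_\perp$. At $\gamma_\perp\asymp N^{-1/2}$ the usual rate is optimal again. By Theorem 1(ii), a valid interval pays this price even when the true mean loading is zero.

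*Note 3* (**Number of Factors**). The proof of Lemma 2 shows that $T^{-1/2}n^{-1}\sum_{i\in I_1}Z_i$ is within $\mathcal O_P(T^{-1/2})$ of $T^{-1/2}FC$. Counting its singular values above $T^{-1/4}$ therefore estimates $R$ consistently.

*Note 4* (**Scope**). Unlike Juodis (2022), we exclude weakly exogenous regressors, and Assumption 4(b) requires $\mathrm E[\lambda_i\lambda_i']$ to be non-singular. Theorem 2 allows $y_i$ to be a column of $Z_i$, but the Gaussian model of Theorem 1 does not. Outside Theorem 3(ii)–(iii), we determine rates but not optimal constants.

## 6. Proofs

### 6.1. Notes

Throughout, $L$ is a finite constant that does not depend on $(N,T,\tau)$ and may change between occurrences. We write $\kappa=\kappa_\tau$. Eq. (3) gives $\mathrm E[\psi_i^2]\le\kappa$ and $\|\Theta_\tau\|^2\le\kappa/\tau$. Hence, by Assumptions 3 and 5(a),
$$\Delta^{-1/2}\le\operatorname{Var}(b_i)^{1/2}\le\sqrt\kappa+L\sqrt{T\kappa/\tau}.$$
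As $\tau\le T$, it follows that
$$T^{-1}\le L\kappa/\tau. \tag{5}$$

### 6.2. Auxiliary Lemmas

**Lemma 1.** *For large $T$, every DGP in $\mathcal G(\Delta,\tau)$ satisfies Assumptions 1–5 with a constant that depends only on $(\Delta,K,K_z,R)$.*

*Proof of Lemma 1.* Assumption 2 is immediate. Since $\|X_i\|\le\|Z_i\|\le2\Delta\sqrt T+\|U_i\|$, chi-squared tail and moment bounds give Assumption 5(a) and the first bound in 4(a).

Condition on $h_i$ and write $X_i=\Xi+V$, where $V$ is standard normal. Let $Q=M$, or $Q=M_{(F,a)}$ for a unit vector $a\perp F$. Then
$$X_i'QX_i\succeq V'QV+\Xi'QV+V'Q\Xi .$$
Here $V'QV$ is Wishart with at least $T-R-1$ degrees of freedom, and the elements of $\Xi'QV$ are centred normal with variance at most $4\Delta^2T$. Thus $X_i'QX_i\succeq(T/4)I_K$ except with probability $Le^{-T/L}$. The choice $Q=M$ completes 4(a).

For the second choice, on this event and when $\|X_i\|\le L\sqrt T$, every $v\in\mathbb R^K$ satisfies
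$$\|a-MX_iv\|\ge\max\{\sqrt T\|v\|/2,\ 1-L\sqrt T\|v\|\}\ge1/(1+2L).$$
So $\mathrm E[\|M_{(X_i,F)}a\|^2|h_i]$ is bounded away from zero. Take $a$ proportional to $A\lambda_i$ and use $\mathrm E\|A\lambda_i\|^2\ge\|A\|^2/\Delta$ to obtain 4(b). □

Lemmas 2, 4 and 5 are stated under the conditions of Theorem 2(i).

**Lemma 2.** $\|\widetilde MF\|=\mathcal O_P(1)$.

*Proof of Lemma 2.* Let $\bar Z$ be the average in Step 1. Then $\bar Z-FC=\mathrm E[W_i]+(\bar Z-\mathrm E[Z_i])$ has expected squared norm at most $\nu/N+LT/n\le L$. By the Eckart–Young theorem, $\|\widetilde M\bar Z\|\le\|\bar Z-FC\|$. Hence $\|\widetilde MF\|\le\Delta\|\widetilde MFC\|\le2\Delta\|\bar Z-FC\|$. □

In analysing one ordering of the groups, we may therefore condition on the data in $I_1$ and assume $\|\widetilde MF\|\le L$. The excluded event has arbitrarily small probability for large $L$. Define
$$H=T^{-1}\widetilde F'F,\qquad D=\widetilde MFH^{-1},\qquad \ell_i=H\lambda_i .$$
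Since $H'H=I_R-T^{-1}F'\widetilde MF=I_R+\mathcal O(T^{-1})$, we have
$$F=(\widetilde F+D)H,\qquad \widetilde F'D=0,\qquad \|D\|+\|\ell_i\|\le L,\qquad \|\widetilde M-M\|_{op}\le LT^{-1/2}. \tag{6}$$
The last bound uses the identity $\|M_A-M_B\|_{op}=\|M_ABB^+\|_{op}$ for matrices of equal rank.

Let $\chi_i$ indicate that the bounds in Assumption 4(a) hold and that $\|Z_i\|^2\le\Delta T$. With probability tending to one, $\chi_i=1$ for all $i$. By the Cauchy–Schwarz inequality,
$$\mathrm E[(1-\chi_i)(T+\|Z_i\|^2)]\le L. \tag{7}$$

On the event in Assumption 4(a),
$$\|X_iv+Fw\|\ge\max\{\sqrt{T/\Delta}\,\|v\|,\ \sqrt T\|w\|-\sqrt{\Delta T}\,\|v\|\}.$$
So the smallest singular value of $(X_i,FH^{-1})$ is at least $\sqrt T/L$. This matrix differs from $G_i$ by $(0,D)$. Consequently, on that event and for large $T$, $G_i$ has full column rank and
$$\|a_i\|+\|B_i\|\le LT^{-1/2},\qquad \|M_i-M_{(X_i,F)}\|_{op}\le LT^{-1/2}. \tag{8}$$
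Writing $y_i=X_i\beta_i+\widetilde F\ell_i+(D\ell_i+\varepsilon_i)$ then gives
$$\widetilde b_i-b_i=a_i'(D\ell_i+\varepsilon_i),\quad d_i:=\widetilde\ell_i-\ell_i=B_i(D\ell_i+\varepsilon_i),\quad M_iy_i=M_i(D\ell_i+\varepsilon_i). \tag{9}$$

The next lemma adapts the leave-one-out analysis of ridge regression (Zhang 2003; Mourtada and Rosasco 2022) to include an intercept and the penalty.

**Lemma 3.** *Let $(v_j,z_j)$ be iid with $\mathrm E[v_j^2]<\infty$ and $\|z_j\|^2\le\rho$. Put $\mathcal J(\mu,\theta)=\mathrm E(v_j-\mu-\theta'z_j)^2+\tau\|\theta\|^2$, and let $(\widehat\mu,\widehat\theta)$ minimize its sample analogue based on $n$ observations. With $q=1/n+4\rho/(n\tau)$,*
$$\mathrm E[\mathcal J(\widehat\mu,\widehat\theta)]\le(1+2q)^3\min\mathcal J .$$

*Proof of Lemma 3.* Draw $n+1$ observations and put $x_j=(1,z_j')'$. Let $w=(\mu,\theta')'$ minimize the sum of all $n+1$ squared residuals plus $n\tau\|\theta\|^2$. Let $w_{-j}$ be the minimizer when observation $j$ is omitted, and $A_j$ the corresponding penalized Gram matrix. Put $r_j=v_j-x_j'w$ and $e_j=v_j-x_j'w_{-j}$.

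Subtracting the normal equations gives $w-w_{-j}=A_j^{-1}x_jr_j$. By partitioned inversion,
$$q_j:=x_j'A_j^{-1}x_j\le\frac1n+\frac{\|z_j-\bar z_{-j}\|^2}{n\tau}\le q,$$
where $\bar z_{-j}$ is the mean of the other $n$ vectors. Therefore
$$|e_j-r_j|\le q|r_j|,\qquad \tau\|\theta-\theta_{-j}\|^2\le n^{-1}(w-w_{-j})'A_j(w-w_{-j})=n^{-1}q_jr_j^2\le q^2r_j^2 .$$
The triangle inequality yields $e_j^2+\tau\|\theta_{-j}\|^2\le(1+\sqrt2q)^2(r_j^2+\tau\|\theta\|^2)$. The left side has expectation $\mathrm E[\mathcal J(\widehat\mu,\widehat\theta)]$ for each $j$. The average of $r_j^2+\tau\|\theta\|^2$ over $j$ is at most $n^{-1}(\sum_jr_j^2+n\tau\|\theta\|^2)$. Comparing $w$ with the population minimizer bounds the expectation of this by $(1+1/n)\min\mathcal J$. □

**Lemma 4.** *Let $\mathcal E(\Theta)=\operatorname{Var}\langle\Theta-\Theta_\tau,W_i\rangle+\tau\|\Theta-\Theta_\tau\|^2$. Then $\mathcal E(\widehat\Theta)=\mathcal O_P(\kappa\tau^{-1/2})$ and $\|\widehat\Theta\|=\mathcal O_P(\sqrt{\kappa/\tau})$.*

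*Proof of Lemma 4.* Replace the data in Step 3 by $(\chi_i\widetilde b_i,\chi_i\widetilde MZ_i)$. This leaves $\widehat\Theta$ unchanged with probability tending to one. Given $I_1$, these pairs are iid. Let $\widetilde J$ be their population ridge criterion, and $J$ that of $(b_i,W_i)$, so that $\min J=\kappa$.

The event in Assumption 4(a) depends only on $X_i$. Hence Eqs. (6)–(9) and Assumption 2 give
$$\mathrm E(\chi_i\widetilde b_i-b_i)^2\le L/T,\qquad \mathrm E\|\chi_i\widetilde MZ_i-W_i\|^2\le L .$$
By Minkowski's inequality and Eq. (5), at every $(\mu,\Theta)$,
$$|\widetilde J^{1/2}-J^{1/2}|\le L(T^{-1/2}+\|\Theta\|)\le L\tau^{-1/2}\big(\kappa^{1/2}+\min\{J,\widetilde J\}^{1/2}\big). \tag{10}$$
Evaluating Eq. (10) at the minimizer of $J$ gives $\min\widetilde J\le(1+L\tau^{-1/2})\kappa$. Lemma 3 applies with $\rho=\Delta T$, so $q\le L/\tau$. Using Eq. (10) again, now at $(\widehat\mu,\widehat\Theta)$, we obtain
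$$\mathrm E[J(\widehat\mu,\widehat\Theta)]\le(1+L\tau^{-1/2})\kappa .$$
The criterion in Eq. (3) is quadratic, so $J(\mu,\Theta)\ge\kappa+\mathcal E(\Theta)$. Markov's inequality proves the first claim. The second follows from the first and $\|\Theta_\tau\|^2\le\kappa/\tau$. □

Let $\mathcal S$ be the sigma-field generated by the data in $I_1\cup I_2$ and by $(X_i,h_i)_{i\in I_3}$.

**Lemma 5.** *We have $n^{-1}\sum_{i\in I_3}\|d_i\|^2=\mathcal O_P(T^{-1})$ and $\|\widehat D\|=\mathcal O_P(1)$. For every $\mathcal S$-measurable $[T\times R]$ matrix $A$,*
$$\langle A,\widehat D-D\rangle=\|A\|\,\mathcal O_P(N^{-1/2}).$$

*Proof of Lemma 5.* All sums are over $I_3$. We work on the $\mathcal S$-measurable event that the bounds in Assumption 4(a) hold for all $i\in I_3$. By Assumption 2 and Eqs. (8)–(9),
$$\mathrm E[\|d_i\|^4|\mathcal S]\le LT^{-2},\qquad \mathrm E[\|\varepsilon_i\|^4|\mathcal S]\le LT^2,\qquad \|\mathrm E[\varepsilon_i\varepsilon_i'|\mathcal S]\|_{op}\le L. \tag{11}$$
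This proves the first claim.

*The Hessian.* On the space $\mathcal A=\{A:\widetilde F'A=0\}$ define the self-adjoint operators
$$\mathcal HA=n^{-1}\sum M_iA\ell_i\ell_i',\qquad \widehat{\mathcal H}A=n^{-1}\sum M_iA\widetilde\ell_i\widetilde\ell_i' .$$
For $A\in\mathcal A$ put $B=MAH$. Eqs. (6) and (8) give $\|B\|=(1+o(1))\|A\|$ and
$$\langle A,\mathcal HA\rangle=n^{-1}\sum\|M_{(X_i,F)}B\lambda_i\|^2+\mathcal O(T^{-1/2})\|A\|^2 .$$
The quadratic form in $\operatorname{vec}B$ has matrix
$$\Big(n^{-1}\sum\lambda_i\lambda_i'\Big)\otimes M-n^{-1}\sum\lambda_i\lambda_i'\otimes(M-M_{(X_i,F)}).$$
Since $M-M_{(X_i,F)}$ is a projection of rank at most $K$, both averages have iid summands of bounded Frobenius norm. The matrix is therefore within $\mathcal O_P(n^{-1/2})$ of its expectation in operator norm. By Assumption 4(b), $\|\mathcal H^{-1}\|_{op}\le L$ on an $\mathcal S$-measurable event with probability tending to one. The first claim gives $\|\widehat{\mathcal H}-\mathcal H\|_{op}=\mathcal O_P(T^{-1/2})$, and so the same bound holds for the difference of the inverses.

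*The score.* By Eq. (9), the normal equations of Step 4 are
$$\widehat{\mathcal H}\widehat D=\mathcal HD+S+n^{-1}\sum M_iD\ell_id_i'+n^{-1}\sum M_i\varepsilon_id_i',\qquad S=n^{-1}\sum M_i\varepsilon_i\ell_i' .$$
Given $\mathcal S$, the errors are independent and centred. Thus $\mathrm E[\|S\|^2|\mathcal S]\le LT/n\le L$. The third term is $\mathcal O_P(T^{-1/2})$ by the first claim.

Each summand of the fourth term has conditional mean $M_i\mathrm E[\varepsilon_i\varepsilon_i'|\mathcal S]B_i'$, whose norm is at most $LT^{-1/2}$. By Eq. (11) and the Cauchy–Schwarz inequality, its conditional second moment is at most $L$. Hence the fourth term is $\mathcal O_P(T^{-1/2}+n^{-1/2})$. Combining these bounds,
$$\|\widehat D-D-\mathcal H^{-1}S\|=\mathcal O_P(N^{-1/2}),$$
which proves the second claim. Finally,
$$\langle A,\mathcal H^{-1}S\rangle=n^{-1}\sum\varepsilon_i'M_i\big[\mathcal H^{-1}(\widetilde MA)\big]\ell_i$$
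has conditional mean zero and conditional variance at most $L\|A\|^2/n$. □

### 6.3. The Lower Bound

*Proof of Theorem 1.* Unmarked expectations are under $P$. Put $W_i^0=F_\perp C_{i,\perp}$, so that $W_i=W_i^0+MU_i$ and $\mathrm E[W_i^0]=0$. The criterion in Eq. (3) equals
$$\operatorname{Var}(b_i-\langle\Theta,W_i^0\rangle)+\|M\Theta\|^2+\tau\|\Theta\|^2. \tag{12}$$
Its minimizer $\Theta=\Theta_\tau$ satisfies $M\Theta=\Theta$. With $\phi_i=b_i-b_0-\langle\Theta,W_i^0\rangle$, the first-order condition gives
$$\mathrm E[\phi_iW_i^0]=(1+\tau)\Theta,\qquad \mathrm E[\phi_ib_i]=\mathrm E[\phi_i^2]+(1+\tau)\|\Theta\|^2=\kappa. \tag{13}$$
Now $\Delta^{-1/2}\le\operatorname{Var}(b_i)^{1/2}\le\sqrt\kappa+\Delta\sqrt{T\kappa}\le2\Delta\sqrt{T\kappa}$. Hence
$$|\phi_i|\le2\Delta+\Delta\sqrt{T\kappa}\le5\Delta^3\sqrt{N\kappa}.$$
Setting $\delta=\eta/\sqrt{N\kappa}$ therefore ensures $|\delta\phi_i|\le1/2$.

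*Construction.* Under $P'$, first draw $h_i$ from the law with density $1+\delta\phi_i$ relative to $P$. Then subtract the constant $\tau^{-1}\delta\,\mathrm E[\phi_iC_{i,\perp}]$ from $C_{i,\perp}$. Generate the data from Eqs. (1)–(2) with the same factors and error law. By Eq. (13), $b_0(P')-b_0(P)=\delta\kappa=d$.

*Membership in the model.* The subtraction shifts $Z_i$ by $-\delta(1+\tau)\Theta/\tau$. So $\mathrm E_{P'}[W_i]=(1-1/\tau)\delta(1+\tau)\Theta$, and
$$\nu(P')\le\eta^2(1+\tau)(1-1/\tau)^2\le\tau-1 .$$
The shift has norm at most $\|\mathrm E[\delta\phi_iW_i^0]\|\le\Delta\sqrt T/2$. The mean of $C_i$ moves by at most $\delta\Delta\sqrt\kappa\le1/(2\Delta)$. The density lies in $[1/2,3/2]$, and shifts do not affect variances. Hence $\operatorname{Var}(b_i)$, the quadratic form $\mathrm E[\lambda_i\lambda_i']$ and criterion (12) all change by factors in $[1/2,3/2]$. This proves $P'\in\mathcal G(2\Delta,\tau)$ and the claim about $\kappa_\tau(P')$.

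*Distance.* Reveal the unshifted $h_i$ along with the data, which can only increase the Kullback–Leibler divergence. The reweighting contributes at most $\delta^2\mathrm E[\phi_i^2]$ per unit. The Gaussian law of $Z_i$ given $h_i$ contributes
$$\frac{\delta^2(1+\tau)^2\|\Theta\|^2}{2\tau^2}\le\delta^2(1+\tau)\|\Theta\|^2 .$$
The law of $y_i$ given $(Z_i,h_i)$ is unchanged. By Eq. (13), the divergence of $P'$ from $P$ for the whole sample is at most $N\delta^2\kappa=\eta^2$. Pinsker's inequality bounds the total variation distance by $\eta$.

For (i), the events $\{|\check b-b_0(Q)|<d/2\}$, $Q\in\{P,P'\}$, are disjoint. Their probabilities under the respective laws thus sum to at most $1+\eta$. For (ii), the interval contains both $b_0(P)$ and $b_0(P')$ with $P$-probability at least $1-2\alpha-\eta$. □

### 6.4. The Calibrated Estimator

*Proof of Theorem 2.*

*Part (i).* Fix one ordering of the groups, and let bars denote averages over $I_3$. By Eq. (9),
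$$a_i'(y_i-\widehat D\widetilde\ell_i)-b_i=a_i'\varepsilon_i-a_i'(\widehat D-D)\ell_i-a_i'\widehat Dd_i .$$
Each term on the right has average $\mathcal O_P((NT)^{-1/2})$. For the first, use Eq. (8) and Assumption 2. For the second, apply Lemma 5 with $A=n^{-1}\sum a_i\ell_i'$. For the third, use Eq. (8), the first two claims of Lemma 5, and $N\asymp T$. Each term also has mean square $\mathcal O_P(T^{-1})$.

Next let $\Pi=\widetilde M-T^{-1}D\widetilde F'$ and $\widetilde C_i=T^{-1}\widetilde F'Z_i$. By Eq. (6), $\Pi F=0$ and $\|\Pi-M\|_{op}\le LT^{-1/2}$. Thus
$$\widehat W_i-W_i=(\Pi-M)W_i-(\widehat D-D)\widetilde C_i .$$
The averages of $W_i$ and $\widetilde C_i$ both have norm $\mathcal O_P(1)$, the former because $\nu\le T$. Since $\widehat\Theta$ is $\mathcal S$-measurable, Lemma 5 shows that each element of the $[K_z\times R]$ matrix $\widehat\Theta'(\widehat D-D)$ is $\|\widehat\Theta\|\mathcal O_P(N^{-1/2})$. It follows that $\langle\widehat\Theta,\widehat W_i-W_i\rangle$ has average $\|\widehat\Theta\|\mathcal O_P(N^{-1/2})$. Its mean square is $\|\widehat\Theta\|^2\mathcal O_P(1)$, because $\|\widehat W_i-W_i\|\le(L+\|\widehat D-D\|)T^{-1/2}\|Z_i\|$.

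By Lemma 4 and Eq. (5), we can therefore write
$$\widehat g_i-b_0=\psi_i-\langle\widehat\Theta-\Theta_\tau,W_i-\mathrm E[W_i]\rangle-\langle\widehat\Theta,\mathrm E[W_i]\rangle+r_i, \tag{14}$$
where
$$\bar r=\mathcal O_P\big(\sqrt{\kappa/(\tau N)}\big),\qquad \overline{r^2}=\mathcal O_P(\kappa/\tau).$$
Given $I_1\cup I_2$, the second term in Eq. (14) is iid and centred, with variance at most $\mathcal E(\widehat\Theta)$. Its average is $\mathcal O_P(\tau^{-1/4}\sqrt{\kappa/N})$ and its mean square is $\mathcal O_P(\kappa\tau^{-1/2})$. The third term does not depend on $i$, and is bounded by $\|\widehat\Theta\|\sqrt{\nu/N}=\mathcal O_P(\sqrt{\kappa\nu/(\tau N)})$.

Averaging over the three orderings gives the expansion in Eq. (4). Its leading term has mean zero and variance at most one.

*Part (ii).* Now $\tau\to\infty$. Eq. (5) and $\|\Theta_\tau\|^2\le\kappa/\tau$ give $\psi_i^2\le L(\kappa/\tau)(T+\|Z_i\|^2)$. By Eq. (7),
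$$\chi_i\psi_i^2/\kappa\le LT/\tau=o(N),\qquad \mathrm E[(1-\chi_i)\psi_i^2]/\kappa\le L/\tau\to0. \tag{15}$$
The average of $\chi_i\psi_i^2/\kappa$ thus has variance at most $L/\tau$. Hence the sample variance of the $\psi_i$ is $\mathrm E[\psi_i^2]+o_P(\kappa)$. By Eq. (14), so is that of the $\widehat g_i$. Lemma 4 gives $\tau\|\widehat\Theta\|^2=\tau\|\Theta_\tau\|^2+o_P(\kappa)$. Adding the two shows $\widehat\kappa_\tau/\kappa\xrightarrow{p}1$.

Eq. (15) also implies the Lindeberg condition for $\psi_i/\sqrt{N\kappa}$. Every subsequence has a further subsequence along which $\mathrm E[\psi_i^2]/\kappa\to\omega\in[0,1]$. Along it, Eq. (4) gives $\sqrt{N/\widehat\kappa_\tau}(\widehat b_\tau-b_0)\xrightarrow{d}N(0,\omega)$. The coverage claim follows. □

*Proof of Theorem 3.* Under Assumption 6, $\nu=0$, and $\psi_i^*$ is uncorrelated with both $C_{i,\perp}$ and $W_i$. Therefore
$$\kappa_\tau=V^*+\mathrm E(\psi_i-\psi_i^*)^2+\tau\|\Theta_\tau\|^2 .$$
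The trial value $\Theta=MF_\perp(F_\perp'MF_\perp)^{-1}\Gamma$ satisfies $\langle\Theta,W_i\rangle=\langle\Gamma,C_{i,\perp}\rangle+\langle\Theta,U_i\rangle$ and $\|\Theta\|^2\le\Delta\|\Gamma\|^2/T$. Inserting it in Eq. (3) gives
$$\mathrm E(\psi_i-\psi_i^*)^2\le\kappa_\tau-V^*\le(\Delta+\tau)\Delta\|\Gamma\|^2/T .$$
Parts (i) and (ii) now follow from Theorem 2. In case (ii) we also obtain $\sqrt N(\widehat b_\tau-b_0)=N^{-1/2}\sum_i\psi_i^*+o_P(1)$.

For (iii), $\psi_i^*$ is bounded, so the weights defining $P_u$ converge uniformly to one. This preserves Assumptions 1–5 with a larger constant. It preserves $\mathrm E[C_{i,\perp}]=0$ because $\mathrm E[\psi_i^*C_{i,\perp}]=0$.

Given $(b_i,C_{i,\perp})$, the law of the data does not depend on $u$. Any estimator can thus be represented as a function of iid draws of $(b_i,C_{i,\perp})$ and independent uniform variables. These draws follow a fixed one-parameter model with density $1+\vartheta\psi_i^*$, evaluated at $\vartheta=u/\sqrt N$. The model is differentiable in quadratic mean at zero with information $V^*$, and the target is $b_0+\vartheta V^*$.

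In such a model, the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) bounds the displayed risk from below by that of a centred normal law. Its variance is the squared derivative of the target divided by the information, here $(V^*)^2/V^*=V^*$. Finally, Le Cam's third lemma and the expansion above give $\sqrt N(\widehat b_\tau-b_0(P_u))\xrightarrow{d}N(0,V^*)$ under each $P_u$, which proves attainment. □

### 6.5. Examples

*Proof of Proposition 1.*

*Part (a).* Let $\iota_i$ be the vector of adoption indicators. Set $C_i=T^{-1}F'\iota_i$ and $F_\perp C_{i,\perp}=M\iota_i$. Then $|C_i|\le1$, $\|M\iota_i\|\le\sqrt T$, $\mathrm E[C_i]\ge1/\sqrt3$ and $\mathrm E[M\iota_i]=0$. So the design is in $\mathcal G(\Delta,1)$.

For $\theta\in\mathbb R^T$, let $\varphi$ be the step function equal to $\varphi_t=\sum_{r\ge t}\theta_r$ on the cell $((t-1)/T,t/T]$. Then $\theta'\iota_i=\varphi(s_i)$, and $\theta\perp F$ is equivalent to $\sum_t\varphi_t=0$. By Eq. (12),
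$$\kappa_1=\min_{\sum_t\varphi_t=0}\Big\{\int_0^1\big(s-\tfrac12-\varphi(s)\big)^2ds+2\|\theta\|^2\Big\}.$$

Let $m=\lfloor\sqrt T\rfloor$ and $T\ge16$. On the last $m$ cells, $s-1/2\ge1/4$ and $|\varphi|\le\sqrt m\|\theta\|$. So either $\|\theta\|^2\ge1/(64m)$, or the integral is at least $m/(64T)$. This proves the lower bound.

For the upper bound take $\varphi_t=(t/T-1/2-c)\min\{1,(T-t)/m\}$, where $c=\mathcal O(m/T)$ makes the sum zero. The integral is $\mathcal O(m/T)$. The increments $\theta_t$ are $\mathcal O(1/m)$ on the last $m+1$ cells and $\mathcal O(1/T)$ elsewhere, so $\|\theta\|^2=\mathcal O(1/m)$.

*Part (b).* The conditions $p_1>1/2$ and $p_2>1/2$ bound $\beta_i$ and $\|C_{i,\perp}\|$, respectively, so the design is in $\mathcal G(\Delta,1)$. Minimizing Eq. (12) one coordinate at a time gives
$$\kappa_1=\sum_{k<T}\frac{2k^{-2p_1-1}}{2+Tk^{-2p_2}}+\sum_{k\ge T}k^{-2p_1-1}.$$
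The terms with $k\le T^{1/(2p_2)}$ and those with $k>T^{1/(2p_2)}$ each sum to order $T^{-p_1/p_2}$. □
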